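# Causal Graphs and Worst-Case Plan Length in Planning with Unary Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

In propositional planning with unary operators and an acyclic causal graph, a shortest plan has at most as many steps as the graph has directed paths. We ask for the true worst case: given only the graph, how long can a shortest plan be? Our positive results come from arrangements of chords on a circle. We show that a solvable reversible instance with $n$ variables has a plan of length at most $4n^2$ if its graph is any DAG with every edge subdivided, or a planar DAG of girth at least 16. Both statements fail without reversibility. Our main result is negative. For every $\varepsilon>0$, it is $\Pi_2^p$-hard to distinguish graphs on which every solvable instance has a plan of length at most $n^{2+\varepsilon}$ from graphs on which some reversible instance needs $2^{n^{1-\varepsilon}}$ steps, even for bounded indegree. For reversible instances, deciding whether the worst case is within a bound given in unary is $\Pi_2^p$-complete.

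## 1. Introduction

One of the first things we need to know about a class of planning problems is how long its plans can be. A polynomial bound places plan existence in NP, and any bound tells a SAT-based planner when to stop. The most convenient bounds are those that can be read from the structure of a problem, without examining its operators.

For unary operators, this structure is usually described by the *causal graph*. Williams and Nayak (1997) used it in a spacecraft controller, where the graph reflects the wiring of the hardware and every action can be undone. Brafman and Domshlak (2003) then showed that, for binary variables and an acyclic graph, plan length is bounded by the number of directed paths. This bound is attained on the complete DAG, by an example of Bäckström and Nebel (1995). It suggests that a designer who wants short plans should avoid graphs with many paths.

However, the path bound charges a variable one change of value for every change of every child. A single change can serve several children if they can be scheduled together. We therefore ask *which causal graphs actually guarantee short plans*.

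For a DAG $G$ with $n$ vertices, let $L(G)$ be the largest length of a shortest plan among the solvable instances over $G$. Let $R(G)\le L(G)$ be the same quantity for reversible instances. Throughout, variables are binary and operators are unary. We obtain the following results.

- If every edge of an arbitrary DAG is subdivided, the resulting graph has $R(G)\le 4n^2$. The same holds for planar DAGs of girth at least 16. These graphs can have exponentially many paths.

- It is $\Pi_2^p$-hard to distinguish $L(G)\le n^{2+\varepsilon}$ from $R(G)\ge 2^{n^{1-\varepsilon}}$, even for indegree at most 49. So, unless P = NP, every upper bound computed from the graph in polynomial time is almost exponential on some graphs whose true worst case is almost quadratic.

- The first result needs reversibility. There are planar subdivided DAGs of arbitrarily large fixed girth with $L(G)\ge 2^{\Omega(\sqrt n)}$.

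Section 2 gives the formalism and introduces our main tool. Section 3 proves the upper bounds, Section 4 proves the hardness result, and Section 5 treats irreversible operators. We discuss earlier work in Section 6 and conclude in Section 7. Two proofs are deferred to Appendix A.

## 2. Basic Formalism and Dials

An instance consists of variables with values in $\{0,1\}$, a set of operators, an initial state $Init$, and a partial assignment $Goal$. Each operator *flips* one variable, either from 0 to 1 (a *rise*) or from 1 to 0 (a *fall*). Its *prevail condition* is a partial assignment to the other variables that must hold when it is applied. An *execution* is an applicable sequence of operators, and a *plan* is an execution from $Init$ to a state satisfying $Goal$. An instance is *reversible* if $Init$ can be reached from every state reachable from $Init$.

The causal graph has an edge $(u,v)$ if $u$ occurs in the prevail condition of an operator for $v$. An instance is *over* a DAG $G$ if its causal graph is a spanning subgraph of $G$. In our lower bounds the causal graph is $G$ itself. The *height* of $G$ is the number of vertices on a longest directed path. Planarity and girth refer to the underlying undirected graph.

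A plan is *irreducible* if no proper subsequence of it is a plan. Writing $f(v)$ for the number of flips of $v$, every irreducible plan satisfies

$$f(v)\le 1+\sum_{w\text{ child of }v} f(w) \tag{1}$$

(Brafman & Domshlak, 2003, Eq. 1). The path bound follows by induction.

### 2.1 Dials

A *labelling* $\lambda$ of $G$ assigns two bits to each edge $(u,v)$: the value of $u$ required for a rise of $v$, and the value required for a fall. It defines a domain $D(G,\lambda)$ with two operators per variable.

In this domain every state is reachable from every other, so all its instances are solvable and reversible. Indeed, by induction we can set the parents of a sink as needed, flip the sink, and then set the remaining variables.

Now picture time as a circle. A *chord* for $v$ is an ordered pair of points $v^\uparrow,v^\downarrow$. It gives $v$ the value 1 on the clockwise arc from $v^\uparrow$ to $v^\downarrow$, and 0 elsewhere. Choosing which endpoint is $v^\uparrow$ *orients* the chord.

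A *dial* for $\lambda$ gives every variable a chord, with all endpoints distinct, so that at $v^\uparrow$ and $v^\downarrow$ the parents of $v$ have the values required by $\lambda$. Thus a dial is a cyclic execution that uses each operator once. We call $G$ *clockable* if every labelling has a dial.

Two pairs of points *interlace* if they alternate around the circle. The endpoints of two chords $p,q$ can be split into two pairs in three ways, and exactly one split interlaces. This split is the *type* of $p,q$:

| Interlacing pairs | Type |
|---|---|
| $\{p^\uparrow,p^\downarrow\}$ and $\{q^\uparrow,q^\downarrow\}$ | $\times$ (the chords *cross*) |
| $\{p^\uparrow,q^\uparrow\}$ and $\{p^\downarrow,q^\downarrow\}$ | $0$ |
| $\{p^\uparrow,q^\downarrow\}$ and $\{p^\downarrow,q^\uparrow\}$ | $1$ |

If the chords cross, all four values of $(p,q)$ occur on the circle. Otherwise each variable has the same value at both endpoints of the other, and the type is the exclusive or ($\oplus$) of these two values.

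### 2.2 Examples

We say that $v$ *copies* its parent $u$ if a rise of $v$ requires $u=1$ and a fall requires $u=0$. In that case,

$$f(u)\ge f(v)-1\ \text{ in any execution,}\qquad f(u)\ge f(v)\ \text{ if both start at }0. \tag{2}$$

A *tail* is a directed path along which each variable copies its parent, all variables start at 0, and the goal values alternate, ending with 1. By Eq. 2 and parity, each variable flips strictly more often than its child. So the first variable of a tail with $k$ vertices flips at least $k$ times. In particular, a directed path already needs plans of quadratic length.

The *diamond* has edges $s\to x\to t$ and $s\to y\to t$. If every edge copies, then $s^\uparrow x^\uparrow y^\uparrow t^\uparrow s^\downarrow x^\downarrow y^\downarrow t^\downarrow$ is a dial in which each flip of $s$ serves both children. We shall see that every other labelling also has a dial.

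In contrast, the triangle $s\to x\to t$, $s\to t$ is not clockable. Let $t$ copy $x$, let both flips of $x$ require $s=1$, and let both flips of $t$ require $s=0$. The chords of $x$ and $t$ would have to cross while lying on opposite sides of the chord of $s$.

## 3. Clockable Causal Graphs

In this section we:

1. Turn dials into short plans for reversible instances.
2. Show that subdivided DAGs and planar DAGs of large girth are clockable.
3. Bound plan length without reversibility for graphs built from clockable parts in series.

Fix a state $\sigma$. Proceeding in topological order, call $v$ *live* at $\sigma$ if it has a rising and a falling operator whose prevail conditions agree with $\sigma$ on all parents that are not live. A step of an execution is *critical* if it flips a variable that is not live at that moment. Let $c(G)$ be the number of nonempty vertex sets that are contained in a directed path of $G$.

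**Lemma 1** *For any instance over $G$:*

*(a) A non-critical step does not change the set of live variables.*

*(b) An execution has at most $c(G)$ critical steps.*

*(c) If the instance is reversible, no execution from $Init$ flips a variable that is not live at $Init$.*

**Proof:** Whether $v$ is live depends only on which of its parents are live and on the values of the others. Hence (a) follows by induction in topological order.

Consider a part of an execution in which no proper ancestor of $v$ makes a critical step. By the same induction, the status of $v$ and of its parents is constant there, and so are the values of its non-live parents. Two flips of $v$ in this part would show that $v$ is live. So the number $N(v)$ of critical flips of $v$ is at most $1+\sum_u N(u)$, summed over its proper ancestors. The number of sets counted by $c(G)$ whose last vertex is $v$ satisfies this recurrence with equality. This proves (b).

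For (c), take the topologically first variable that is not live at $Init$ and can be flipped. An execution that flips it and returns to $Init$ uses a rise and a fall, while its non-live parents keep their initial values. So it is live, a contradiction. $\square$

**Lemma 2** *Let $G$ be clockable with height $h$. In any instance over $G$, let $\sigma,\sigma'$ be states that agree on all variables not live at $\sigma$. For every integer $r\ge0$, some execution from $\sigma$ to $\sigma'$ flips only live variables, each between $2r$ and $2r+4h$ times.*

**Proof:** For each live variable, choose two operators witnessing that it is live. Extend their prevail conditions to a labelling of $G$, and take a dial for it. Move a hand around the dial. Whenever it passes an endpoint of a live variable, apply the corresponding chosen operator if it is applicable.

Say that a variable is *in step* if it has the value shown by the dial at the hand. While the live parents of $v$ are in step, the prevail conditions of $v$ hold at its endpoints. So $v$ is in step from its next endpoint on. After $h$ turns, all live variables are in step. Make $r$ further turns.

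Finally make $h$ more turns. In the $i$th of them, consider the live variables whose longest outgoing path has $i$ vertices. Stop each of these permanently as soon as it has its value in $\sigma'$. This happens within the turn, because its live parents are still in step. It harms no other variable, because its live children have already stopped.

Every turn flips each variable at most twice, and each of the $r$ middle turns flips each live variable exactly twice. $\square$

Lemma 1(c) and Lemma 2 with $r=0$ give the following bound.

**Theorem 1** *If $G$ is clockable, with $n$ vertices and height $h$, then $R(G)\le 4hn\le 4n^2$.*

Dials can often be built one vertex at a time. In the next lemma, only edges to vertices that are already drawn are taken into account.

**Lemma 3** *Let $u,v$ be distinct vertices whose chords are drawn. For any labelling:*

*(a) A new vertex adjacent only to $u$ can be drawn.*

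*(b) If $u,v$ cross, a new vertex $x$ with edges $u\to x\leftarrow v$ or $u\to x\to v$ can be drawn.*

*(c) A new vertex $x$ with edges $u\leftarrow x\to v$ can be drawn for all but at most one of the three types of $u,v$.*

*(d) A new path of four edges between $u$ and $v$, directed in any way, can be drawn.*

**Proof:** (a) A new child can be drawn because $u$ takes both values. A new parent only needs prescribed values at two points.

(b) The first case holds because $(u,v)$ takes all four values. In the second, the endpoints of $v$ cut the circle into two arcs, with $u$ rising in one and falling in the other. If $v$ requires different values of $x$ at its endpoints, put one flip of $x$ in each arc, at the required value of $u$. Otherwise let $x$ leave the required value and return to it within one arc. This is possible because every ordered pair of values of $u$ occurs in one of the arcs.

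(c) Here $x$ needs prescribed values at four points. It can be drawn unless these values alternate around the circle. Alternation means that two points requiring 0 interlace with two points requiring 1, and this determines the type.

(d) Let the path be $u,x_1,x_2,x_3,v$. By (b) and (c), either $x_1$ can be drawn whenever $x_2$ crosses $u$, or it can be drawn whenever $x_2$ does not. The same holds for $x_3$ and $v$. A chord for $x_2$ can be chosen to cross any prescribed subset of $\{u,v\}$. $\square$

**Theorem 2** *A DAG $G$ is clockable, and hence $R(G)\le4n^2$, if*

*(i) it arises from an acyclic multigraph by replacing every edge with a directed path of at least two edges, or*

*(ii) it is planar and has girth at least 16.*

**Proof:** (i) Draw the original vertices as distinct diameters, so that any two cross. On a path ending at an original vertex $v$, draw all inner vertices but the last, in order, so that each crosses $v$. This is possible because its parent crosses $v$: we can put its rise where $v=0$ and its fall where $v=1$, at any required values of the parent. Draw the last inner vertex by Lemma 3(b).

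(ii) We use induction on the number of vertices. A vertex of degree at most one is handled by Lemma 3(a). Otherwise $G$ has a path of four edges whose inner vertices have degree two, by a standard argument (cf. Nešetřil, Raspaud, & Sopena, 1997). This is clear if a component is a cycle. If none is, suppress all vertices of degree two. Euler's formula gives a face with at most five edges, and one of them represents a path of at least $\lceil16/5\rceil=4$ edges. Delete the three inner vertices, and restore them by Lemma 3(d). $\square$

These proofs are constructive. For a solvable reversible instance over either kind of graph, they produce the plan in polynomial time.

We now drop reversibility. A *module* is a DAG with exactly one source and one sink, which are distinct. The *cascade* of modules $H_1,\dots,H_m$ identifies the sink of each with the source of the next.

**Theorem 3** *If $G$ is a cascade of $m$ clockable modules with $c(H_j)\le c$ for all $j$, then $G$ is clockable and $L(G)\le 11m^2c^3$.*

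**Proof:** Dials of consecutive modules can be stretched to agree on their one common chord, so $G$ is clockable.

Let $s_{j-1}$ and $s_j$ be the source and sink of $H_j$. Take a plan $P$ for an instance over $G$, and let $P_j$ be its restriction to $H_j$. Regard $P_j$ as an execution of the domain on $H_j$ in which $s_{j-1}$ may flip unconditionally. Put $A=10c^2$.

We claim that any execution of this domain with $k$ flips of $s_j$ can be replaced by one with the same first and last states and $k$ flips of $s_j$, in which $s_{j-1}$ flips no more often than before and at most $k+A$ times.

To see this, cut the execution at its critical steps, none of which flips $s_{j-1}$. By Lemma 1 there are at most $c+1$ pieces, and each flips only variables that are live at its start. For a piece with $k_i$ flips of $s_j$, apply Lemma 2 with $r=\lceil k_i/2\rceil$. Delete the last flips of the sink $s_j$ until $k_i$ remain. An even number are deleted, so the last state is unchanged. Since the height is at most $c$, the source now flips at most $k_i+4c+1$ times. Use the new piece if it has fewer flips of the source than the old one. The claim follows from $(c+1)(4c+1)\le A$.

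Now process $j=m,m-1,\dots,1$. Delete the last flips of $s_j$ from $P_j$, an even number of them, so that at most one remains if $j=m$, and as many remain as in the new $P_{j+1}$ otherwise. Then apply the claim.

Consecutive executions share only $s_j$, and flip it equally often. Merging them along these flips gives a plan. The operators needed for $s_0$ exist because it flips no more often than in $P$. In this plan every $s_j$ flips at most $1+mA$ times, and this remains true in an irreducible subplan.

By Eq. 1, a vertex of $H_j$ then flips at most $1+mA$ times the number of directed paths of $H_j$ that start at it. A module has at most $c$ directed paths, so the length is at most $mc(1+mA)\le11m^2c^3$. $\square$

For example, a cascade of $m$ diamonds has more than $2^m$ paths, but every solvable instance over it has a plan of length $O(m^2)$.

## 4. General DAGs of Bounded Indegree

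The previous section shows that the path count can be far too large. One might hope to replace it with a better graph parameter. Our main theorem shows that this cannot be done efficiently, unless P = NP.

**Theorem 4** *For every fixed $\varepsilon>0$, it is $\Pi_2^p$-hard to distinguish the following cases for an $n$-vertex DAG $G$ of indegree at most 49:*

*(i) $G$ is clockable and $L(G)\le n^{2+\varepsilon}$;*

*(ii) $R(G)\ge 2^{n^{1-\varepsilon}}$.*

We reduce from a problem about circular orders. An *ordering instance* consists of a set of *markers*, two special markers $a,b$, a set $X$ of other markers, and a set of *constraints* $(u_1,u_2\mid u_3,u_4)$ on four distinct markers. A circular order of the markers satisfies such a constraint if $\{u_1,u_2\}$ and $\{u_3,u_4\}$ interlace.

An order *respects* $\xi:X\to\{0,1\}$ if $\xi^{-1}(0)$ lies on one of the two arcs between $a$ and $b$, and $\xi^{-1}(1)$ on the other. The instance is *positive* if every $\xi$ is respected by some order that satisfies all the constraints.

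**Lemma 4** *Deciding whether an ordering instance is positive is $\Pi_2^p$-hard, even if each marker occurs in at most six constraints.*

**Proof:** See Appendix A. $\square$

A *square* consists of two parents, two children, and all four edges from the former to the latter. To *couple* two vertices is to give them two new common parents, which forms a square. From an ordering instance we build the following DAG $C$, called the *core*.

1. Every marker is a vertex.
2. Every two markers get two new common children, which forms a square.
3. Every $x\in X$ gets a new vertex $w_x$ with parents $a,b,x$.
4. Every constraint $(u_1,u_2\mid u_3,u_4)$ gets four *testers*. A tester has new vertices $y,y'$, and couples the five pairs $(u_1,y)$, $(u_2,y)$, $(u_3,y')$, $(u_4,y')$ and $(y,y')$.

Let $Q$ be the number of squares created in steps 2 and 4. These squares are edge-disjoint.

We extend $C$ to a module $H$. Add a source $s$, and a balanced binary tree directed towards its root $t$, with one leaf for each core vertex. For every core vertex, add a directed path of four edges from $s$ to it, and another from it to its leaf.

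The indegree in $H$ is at most $6\cdot4\cdot2+1=49$. The core has height 3. Hence $H$ has at most $|C|^3$ paths from $s$ to $t$, and height $h\le\log_2|C|+O(1)$. So $c(H)\le 2^h|C|^3$ is polynomial.

**Lemma 5** *If the ordering instance is positive, then $H$ is clockable.*

**Proof:** Fix a labelling. It suffices to draw the core, since Lemma 3(a) and (d) then supply the rest.

*Markers.* For $x\in X$, let $\xi(x)$ be the value of $a\oplus b$ required by the rise of $w_x$. Take an order that satisfies the constraints and respects $\xi$. Draw the markers as diameters whose directions occur in this order. Half a turn complements all markers. So, for markers $u,u'$, the value of $u\oplus u'$ depends only on the direction, and changes exactly at the directions of $u$ and $u'$.

Orient $b$ so that $a\oplus b=\xi(x)$ at the endpoints of each $x\in X$. All four values of $(a,b,x)$ with $a\oplus b=\xi(x)$ then occur, so the rise of $w_x$ can be placed. Two of the other four values occur, and reversing the orientation of $x$ exchanges them with the remaining two. Orient $x$ so that the fall of $w_x$ can also be placed. The children from step 2 are drawn by Lemma 3(b).

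*Testers.* Consider a tester for $(u_1,u_2\mid u_3,u_4)$. As the constraint holds, the pair $(u_1\oplus u_2,\ u_3\oplus u_4)$ takes all four values. By Lemma 3(c), the two parents in a coupling exclude at most two of the three types. It is therefore enough to draw $y,y'$ with arbitrarily prescribed types for the five coupled pairs.

Let $\tau_1,\tau_2$ be the types prescribed for $y$ with $u_1,u_2$. Call $y$ *long* if both are $\times$. Any new diameter, with either orientation, then realizes them.

Otherwise $y$ can be drawn *short*: it cuts off an arbitrarily small arc, and has some value $r$ outside that arc. If $\tau_1,\tau_2$ are both bits, put the arc anywhere with $u_1\oplus u_2=\tau_1\oplus\tau_2$, and let $r$ be the value of $\tau_1\oplus u_1$ there. If, say, $\tau_1=\times$, put it around an endpoint of $u_1$, and let $r$ be the value of $\tau_2\oplus u_2$ there. Moving a short chord by half a turn and complementing $r$ preserves both types.

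The same applies to $y'$, with outside value $r'$. Let $\tau$ be the type prescribed for $y,y'$. There are five cases.

1. *Both are long.* Draw $y$ as a diameter. Draw $y'$ as another diameter if $\tau=\times$, and otherwise as a nearby parallel chord oriented to give $\tau$.

2. *$\tau$ is a bit and exactly one is long.* Draw the other short. Draw the long one as a diameter that misses it, oriented to give $\tau$.

3. *$\tau$ is a bit and neither is long.* Draw both short, in different directions. Their type is $r\oplus r'$. If this is not $\tau$, move $y'$ by half a turn and complement $r'$.

4. *$\tau=\times$ and the other four types are bits.* Choose a point where both $u_1\oplus u_2$ and $u_3\oplus u_4$ have the needed values, and draw two crossing short chords there.

5. *$\tau=\times$ and neither case 1 nor case 4 applies.* Up to symmetry, $y'$ is not long and $y$ must cross at least one of $u_1,u_2$. Draw $y'$ short, and put one endpoint of $y$ in its small arc. Put the second endpoint outside that arc, where exactly those of $u_1,u_2$ that must be crossed have a different value. If one of $\tau_1,\tau_2$ is a bit, orient $y$ to obtain it. $\square$

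For the converse we must exclude all efficient executions, whether or not they are periodic. We label a square with parents $e,e'$ and children $p,q$ *for type $\tau$* as follows. Take a circular order of $p^\uparrow,p^\downarrow,q^\uparrow,q^\downarrow$ of type $\tau$, and let these four operators, in this order, require $(e,e')=00,01,11,10$.

In an execution, consider two successive flips among those of $e$ and $e'$. Call the second a *fault* if both flip the same variable, or if neither $p$ nor $q$ flips between them.

**Lemma 6** *If each variable of such a square flips between $k$ and $k+d$ times, the square has at most $15(d+1)$ faults.*

**Proof:** The flips of the parents cut the execution into at most $2(k+d)+1$ stretches. Each stretch permits only one of the four child operators, so it contains at most one child flip. There are at least $2k$ child flips, so at most $2d+1$ stretches contain none. Call these stretches idle.

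A *repeat* is a pair of successive parent flips of the same variable. In the three stretches around it, $(e,e')$ has values $A,B,A$. If none of them is idle, the operator for $B$ must undo the operator for $A$.

There is a parent, say $e$, such that the requirements of two mutually inverse operators never differ in $e$ alone. Every repeat of $e$ therefore involves an idle stretch, and there are at most $3(2d+1)$ such repeats.

The number of repeats of a parent is its number of flips minus its number of maximal runs. The numbers of runs of $e$ and $e'$ differ by at most one, so $e'$ has at most $d+1$ more repeats than $e$. The number of faults is thus at most $(2d+1)+6(2d+1)+(d+1)\le15(d+1)$. $\square$

**Lemma 7** *Suppose that the ordering instance is not positive, and let $B=30Q(h+4)$. Then $H$ has a labelling with the following property. In every execution from the all-zero state in which $t$ flips $k\ge2B$ times, $s$ flips at least $(1+1/B)k$ times.*

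**Proof:** Fix $\xi$ that is respected by no order satisfying the constraints. Label $H$ as follows.

- Every edge outside the core copies.
- The squares from step 2 are labelled for type $\times$.
- The variable $w_x$ rises at $(a,b,x)=(0,\xi(x),0)$ and falls at $(0,\xi(x),1)$.
- The four testers of a constraint are indexed by $(\alpha,\beta)\in\{0,1\}^2$. The five couplings of a tester, in the order of step 4, are labelled for types $0,\alpha,0,\beta,\times$.

We claim that every contiguous part $W$ of the execution with $h+4$ flips of $t$ contains a fault. Suppose that $W$ contains none. By Eq. 2, every core variable flips at least four times in $W$. In each square the parents flip alternately, with one child flip between successive parent flips. So the flips of the children follow the chosen circular order or its reverse, which has the same type.

In particular, any two markers flip alternately in $W$. Hence the sequence of marker flips is a prefix of $\pi\pi\pi\cdots$ for some permutation $\pi$ of the markers. View $\pi$ as a circular order. For markers $u,u'$, the value of $u\oplus u'$ depends only on the current position in $\pi$, and changes exactly at $u$ and $u'$.

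Since $w_x$ both rises and falls in $W$, the value of $a\oplus x$ is not constant on the arc where $a\oplus b=\xi(x)$. So $x$ lies on this arc, and $\pi$ respects $\xi$.

Now take the tester $(\alpha,\beta)$ of a constraint $(u_1,u_2\mid u_3,u_4)$. Within $W$, the variables $u_1$ and $y$ take turns in making two flips, and $y$ has one value $r$ at all flips of $u_1$. It also has one value at all flips of $u_2$. These values agree, because some two successive flips of $u_1$ enclose a flip of $u_2$ and no flip of $y$. The types $0$ and $\alpha$ now imply that $u_1\oplus u_2=\alpha$ at every flip of $y$. Likewise, $u_3\oplus u_4=\beta$ at every flip of $y'$.

Choose two successive flips of $y$ between which $y\ne r$. Neither $u_1$ nor $u_2$ flips between them, but $y'$ does, because $y,y'$ have type $\times$. At that moment,

$$(u_1\oplus u_2,\ u_3\oplus u_4)=(\alpha,\beta).$$

So this pair takes all four values. If $\{u_1,u_2\}$ and $\{u_3,u_4\}$ did not interlace in $\pi$, then $u_3\oplus u_4$ would be constant on one of the arcs between $u_1$ and $u_2$, and a value would be missing. Thus $\pi$ satisfies every constraint. This contradicts the choice of $\xi$ and proves the claim.

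Let $s$ flip $k+d$ times. By Eq. 2, every core variable flips between $k$ and $k+d$ times. The claim and Lemma 6 give

$$\left\lfloor \frac{k}{h+4}\right\rfloor\le15Q(d+1).$$

Hence $d\ge 2k/B-2\ge k/B$. $\square$

**Proof of Theorem 4:** Let $N$ be a polynomially bounded integer that is at least $c(H)$ and $2B+1$, and put $m=N^{\lceil4/\varepsilon\rceil}$. Let $G$ be the cascade of $m$ copies of $H$ followed by $2B$ single edges. It is constructed in polynomial time. Its number of vertices satisfies $m\le n\le2mN$, so $n^\varepsilon\ge N^4$.

If the ordering instance is positive, Lemma 5 and Theorem 3 show that $G$ is clockable and

$$L(G)\le 11n^2N^3\le n^{2+\varepsilon}.$$

Otherwise, label each copy of $H$ as in Lemma 7, start at the all-zero state, and make the final path a tail. This instance is solvable and reversible. In any plan, the sink of the last copy of $H$ flips at least $2B$ times. Applying Lemma 7 to each copy, from last to first, shows that the source of $G$ flips at least

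$$(1+1/B)^m\ge2^{m/B}\ge 2^{n/(2N^2)}\ge2^{n^{1-\varepsilon}}$$

times. $\square$

**Corollary 1** *Let $F$ be computable in polynomial time, with $F(G)\ge R(G)$ for every DAG $G$. Unless P = NP, for every $\varepsilon>0$ there are infinitely many $G$ with $L(G)\le n^{2+\varepsilon}$ and $F(G)\ge2^{n^{1-\varepsilon}}$.*

**Proof:** Otherwise, comparing $F(G)$ with $2^{n^{1-\varepsilon}}$ would distinguish the cases of Theorem 4 on all but finitely many graphs. $\square$

**Corollary 2** *Deciding whether a DAG $G$ is clockable is $\Pi_2^p$-complete. So is deciding whether $R(G)\le K$, for $K$ given in unary.*

**Proof:** Hardness follows from Theorems 1 and 4, taking $K=4n^2$ for the second problem. Clockability is in $\Pi_2^p$ by its definition.

For the second problem, we show that $R(G)$ is the largest distance between two states in any domain $D(G,\lambda)$. It is at least this distance because these domains are reversible. Conversely, given a solvable reversible instance, choose $\lambda$ as in Lemma 2. Take a shortest execution of $D(G,\lambda)$ from $Init$ to a reachable goal state of the instance. By Lemma 1(c), deleting its flips of non-live variables leaves a plan.

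So $R(G)\le K$ says that for every labelling and every two states there is a connecting execution of at most $K$ steps. This is a $\Pi_2^p$ condition. $\square$

## 5. Irreversible Operators

Theorem 3 may suggest that clockable graphs have short plans whether or not the instance is reversible. This is false for both classes of Theorem 2.

**Theorem 5** *For every fixed $g$, there are infinitely many planar DAGs $G$ of girth at least $g$ and indegree at most 3, of the form described in Theorem 2(i), with $L(G)\ge2^{\Omega(\sqrt n)}$.*

**Proof:** See Appendix A. $\square$

The reason is that irreversible operators can give a variable an exact budget of flips. A dial flips variables whether or not this is needed, and tight budgets forbid such waste. In the construction, they force three children of one variable to work at different times, so that the children cannot share their parent's flips.

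## 6. Connection with Related Work on Plan Length

### 6.1 Upper Bounds from Variable Dependencies

The closest result is the path bound of Brafman and Domshlak (2003, Lemma 3). Bounds of a similar form, computed from the components of a dependency graph, were developed by Baumgartner, Kuehlmann and Abraham (2002), Rintanen and Gretton (2013), and Abdulaziz, Gretton and Norrish (2018).

The last of these works establishes tightness for the *sublist diameter*, under which a plan may be shortened only by deleting actions. That measure corresponds to irreducible plans. Our short plans come from rescheduling, so they are consistent with this tightness. Corollary 1 limits every polynomial-time method that uses the graph alone. It does not apply to methods that also inspect the operators, such as that of Abdulaziz and Berger (2021).

### 6.2 Complexity Results

For binary variables, plan existence is NP-complete on polytrees of unbounded indegree (Giménez & Jonsson, 2008), and PSPACE-complete on general acyclic causal graphs (Jonsson, Jonsson, & Lööw, 2014). For reversible acyclic problems, Jonsson (2009) generates plans in the form of macros, whose expansions may be exponentially long. Theorem 2 gives graphs on which the expanded plan can be kept short.

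Computing the diameter of a succinctly given graph is $\Pi_2^p$-hard (Hemaspaandra, Hemaspaandra, Tantau, & Watanabe, 2010). There, as in the planning results above, the transition system is part of the input. In Theorem 4 the input is only the causal graph, so case (i) must hold for every choice of operators. Problems with such an input have been studied for the fixed points of Boolean networks (Bridoux, Durbec, Perrot, & Richard, 2022). We are not aware of an earlier result of this kind for plan length.

### 6.3 Related Techniques

Schedules in which every action occurs once per round are classical for marked graphs (Commoner, Holt, Even, & Pnueli, 1971). Fixing goal values in reverse topological order, as at the end of Lemma 2, follows Williams and Nayak (1997). Clockability has the same quantifier pattern as graph choosability (Erdős, Rubin, & Taylor, 1979). The encoding of clauses in Lemma 4 adapts Opatrny's (1979) reduction for betweenness.

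## 7. Summary and Future Work

We have studied the worst-case length of a shortest plan as a function of an acyclic causal graph, for binary variables and unary operators. A graph with exponentially many paths still has quadratic plans for reversible instances if its variables can be scheduled on a dial, and subdividing every edge always achieves this. In general, however, telling almost quadratic from almost exponential worst cases is $\Pi_2^p$-hard.

Several questions remain. We have shown that deciding $L(G)\le K$ is $\Pi_2^p$-hard, but have proved completeness only for $R(G)$. We have not optimized the girth 16 or the indegree 49. Finally, the graphs in our reduction are not planar, and we do not know whether clockability can be decided efficiently for planar graphs.

## Appendix A. Deferred Proofs

**Proof of Lemma 4:** Döcker, Dorn, Linz and Semple (2019) prove that the following problem is $\Pi_2^p$-complete. We are given disjoint sets of variables $X,Y$, and clauses consisting of three distinct unnegated variables. Each variable occurs in at most three clauses. The question is whether every assignment to $X$ extends to $Y$ so that every clause contains both truth values.

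The markers are the variables, a marker $c_j$ for each clause $j\ge1$, and the following *frame* markers:

- $a_0=a$ and $b_0=b$;
- $a_j,b_j$ for each clause $j$;
- $a_x^-,a_x,a_x^+,b_x^-,b_x,b_x^+$ for each variable $x$.

List the frame as $r_1,\dots,r_M$. The list starts with all $a_x^-$, then all $a_j$ ($j\ge0$) and $a_x$, then all $a_x^+$. It continues with the $b$-markers in the same pattern. We impose three kinds of constraints.

1. Write $z_1,z_2,z_3,z_4,\dots$ for $r_1,r_M,r_2,r_{M-1},\dots$. Impose $(z_{i-1},z_i\mid z_{i-2},z_{i+1})$ for $3\le i<M$.
2. For each variable $x$, impose $(a_x^-,a_x^+\mid a_x,x)$ and $(b_x^-,b_x^+\mid b_x,x)$.
3. For clause $j$ with variables $x,x',x''$, impose $(x,x'\mid a_j,c_j)$ and $(a_j,b_j\mid c_j,x'')$.

Each marker occurs in at most six constraints.

Suppose that an order satisfies them all. The first kind puts each $z_{i+1}$ on the arc between $z_{i-1}$ and $z_i$ that avoids $z_{i-2}$. By induction, the frame appears in the order $r_1,\dots,r_M$, up to reflection.

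The second kind puts every variable in one of the two gaps between the group of markers $a_j$ and the group of markers $b_j$. Each pair $a_j,b_j$ separates these gaps. Read the gaps as truth values. If $x,x'$ lie in the same gap, the third kind puts $c_j$ between them in that gap, and puts $x''$ in the other. So every clause contains both values. If the order respects $\xi$, this assignment or its complement extends $\xi$.

Conversely, suppose that $\xi$ has a suitable extension. Arrange the frame as listed. According to its value, put each variable either between the markers $a^+$ and $b^-$, or between the markers $b^+$ and $a^-$. If $x,x'$ have the same value, put $c_j$ between them. Otherwise put $c_j$ next to $b_j$, on the arc between $a_j$ and $b_j$ that avoids $x''$. This order satisfies all constraints and respects $\xi$. $\square$

**Proof of Theorem 5:** Fix $r\ge\max(2,g)$ and put $T=120r$. All variables start at 0. A *wire* is a directed path whose inner vertices copy their parents. Its *output* is its last inner vertex. Wires have $r$ edges unless stated otherwise.

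*Budgets.* Take vertices $z_0,\dots,z_\ell$, with two parallel wires from each to the next, and bits $d_1,\dots,d_\ell$. Give $z_0$ no operators. Let $z_i$ be allowed to flip exactly when it differs from the exclusive or of $d_i$ and its two parents.

Each flip of $z_i$ removes this difference, and only a flip of a parent restores it. So $f(z_i)\le2f(z_{i-1})+d_i$. Equality is attained by sending each flip of $z_{i-1}$ down one wire and then the other, flipping $z_i$ whenever possible. By choosing the bits, we can therefore make the maximum number of flips of $z_\ell$ any integer from 0 to $2^\ell-1$.

We attach such a *budget* to a vertex by a wire from $z_\ell$. As this is its only connection, its flips can be made whenever they are wanted.

*Stages.* A stage has vertices $s,q_1,q_2,q_3,v_{12},v_{13},v_{23},t$. Wires run from $s$ to each $q_i$, and from $q_i$ and $q_j$ to $v_{ij}$. A wire with $2T$ inner vertices runs from each $v_{ij}$ to $t$. This is a subdivided cube.

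Given a target $k\ge4000r$, put $J=\lceil k/(2T)\rceil$. Attach a budget of $TJ$ flips to each $q_i$, and a budget of $2J$ flips to each $v_{ij}$. The variables $q_i$ and $t$ copy all their parents. The variable $v_{ij}$, where $i<j$, copies the output of the wire from $q_i$ when the output of its budget wire is 0, and that of the wire from $q_j$ when it is 1.

First, $t$ can flip $k$ times while $s$ flips at most $2k$ times. For $i=1,2,3$ in turn, switch the two relevant $v$-variables to $q_i$. Then flip $s$, the budget of $q_i$, the variable $q_i$ and these two $v$-variables $T$ times, storing the flips of the latter in their long wires. Since $T$ is even, the variables just listed return to 0. After the three batches, each long wire holds $2T$ flips, which $t$ consumes. We can repeat this $J$ times within the budgets, and $s$ flips $3TJ\le2k$ times.

Second, if $t$ flips at least $k$ times, then $s$ flips at least $1.3k$ times. Cut the execution at the flips of the budget outputs of the three $v$-variables. This gives at most $6J+1$ parts. In one part, let $s$ flip $f_0$ times, and let $f_1\ge f_2\ge f_3$ be the sorted numbers of flips of the $q$-variables. Each $v$-variable copies one fixed wire during the part. By Eq. 2, the three of them together flip at most

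$$2f_1+f_2+3r\le f_0+(f_1+f_2+f_3)+4r$$

times. Over the whole execution, each $v$-variable flips at least $k$ times and each $q$-variable at most $TJ$ times. Summing over the parts gives

$$3k\le f(s)+3TJ+4r(6J+1).$$

Since $J\le k/(2T)+1$, we obtain $f(s)\ge1.4k-388r\ge1.3k$.

*Assembly.* Connect $m$ stages in series, with stage $j$ running from $s_{j-1}$ to $s_j$. Let $s_0$ flip unconditionally. Let $s_m$ be the first vertex of a tail with $4000r$ vertices, which carries the only goals.

Let $k_j$ be the least number of flips of $s_j$ that allows the later stages and the tail to reach the goal, when $s_j$ may flip freely. Then $k_m=4000r$. For $j=m,\dots,1$, choose the budgets of stage $j$ for the target $k_j$. The two bounds above show that $k_{j-1}$ exists and satisfies $1.3k_j\le k_{j-1}\le2k_j$.

The instance is therefore solvable, and every plan has at least $1.3^m$ steps. All budgets are $O(2^m)$, so each needs $O(m)$ vertices, and $n=O(m^2)$. Every block of the graph is a subdivided cube, a cycle or an edge. Hence the graph is planar and has girth at least $2r$. Its indegree is at most 3, and it has the form described in Theorem 2(i). $\square$

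## References

Abdulaziz, M., & Berger, D. (2021). Computing plan-length bounds using lengths of longest paths. In *Proceedings of AAAI*.

Abdulaziz, M., Gretton, C., & Norrish, M. (2018). Formally verified algorithms for upper-bounding state space diameters. *Journal of Automated Reasoning, 61*.

Bäckström, C., & Nebel, B. (1995). Complexity results for SAS⁺ planning. *Computational Intelligence, 11*.

Baumgartner, J., Kuehlmann, A., & Abraham, J. (2002). Property checking via structural analysis. In *Proceedings of CAV*.

Brafman, R. I., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research, 18*. arXiv:1106.5256.

Bridoux, F., Durbec, A., Perrot, K., & Richard, A. (2022). Complexity of fixed point counting problems in Boolean networks. *Journal of Computer and System Sciences, 126*.

Commoner, F., Holt, A. W., Even, S., & Pnueli, A. (1971). Marked directed graphs. *Journal of Computer and System Sciences, 5*.

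Döcker, J., Dorn, B., Linz, S., & Semple, C. (2019). Placing quantified variants of 3-SAT and Not-All-Equal 3-SAT in the polynomial hierarchy. arXiv:1908.05361.

Erdős, P., Rubin, A. L., & Taylor, H. (1979). Choosability in graphs. *Congressus Numerantium, 26*.

Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research, 31*.

Hemaspaandra, E., Hemaspaandra, L. A., Tantau, T., & Watanabe, O. (2010). On the complexity of kings. *Theoretical Computer Science, 411*.

Jonsson, A. (2009). The role of macros in tractable planning. *Journal of Artificial Intelligence Research, 36*.

Jonsson, A., Jonsson, P., & Lööw, T. (2014). Limitations of acyclic causal graphs for planning. *Artificial Intelligence, 210*.

Nešetřil, J., Raspaud, A., & Sopena, E. (1997). Colorings and girth of oriented planar graphs. *Discrete Mathematics, 165/166*.

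Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing, 8*.

Rintanen, J., & Gretton, C. O. (2013). Computing upper bounds on lengths of transition sequences. In *Proceedings of IJCAI*.

Williams, B. C., & Nayak, P. P. (1997). A reactive planner for a model-based executive. In *Proceedings of IJCAI*.
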